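# Location Tests with Noisy Proxies: A Short Proof of Asymptotic Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Deutsch and Katsevich (2025) studied a normal location problem in which the mean shift is switched on by a latent binary variable with an observed noisy proxy. They proved that a test using the proxies as fixed weights is asymptotically equivalent, under the null and local alternatives, to a test that refits the weights by maximum likelihood. Their proof uses seven lemmas, M-estimator theory, quadratic mean differentiability and contiguity. We give an elementary proof with two short lemmas. Gaussian integration by parts confines every stationary point of the likelihood to a shrinking interval around zero. The mean value theorem then shows that the two test statistics differ by a factor tending to one. The argument treats the null and the alternatives together, and it requires only that the proxy not be almost surely zero. It also shows that the likelihood has a single stationary point with probability tending to one, so one need not assume that the EM algorithm finds the global maximum.

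## 1. Introduction

### 1.1. Problem setup

A genetic perturbation in a single-cell CRISPR screen takes effect in only some of the cells that receive it. The analyst does not see which cells these are, but may have a score for each cell that serves as a proxy. Deutsch and Katsevich (2025), henceforth DK, proposed a model for this situation, which we write in additive form:

$$
Y_i=\mu Z_i+\varepsilon_i,\qquad Z_i\sim\mathrm{Ber}(\varphi),\qquad \gamma_i\mid Z_i\sim F_{Z_i},\qquad \varepsilon_i\sim N(0,1),\qquad i=1,\dots,n. \tag{1}
$$

The triples $(Z_i,\gamma_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $(Z_i,\gamma_i)$. The laws $F_0,F_1$ on $[0,1]$ are fixed but unspecified. One observes $(Y_i,\gamma_i)$ and tests $H_0:\mu=0$ against $H_1:\mu>0$ at level $\alpha\in(0,1)$.

The *weighted* test uses the proxies as they are:

$$
\hat\mu_{\rm wtd}=\frac{\sum_i\gamma_iY_i}{\sum_i\gamma_i},\qquad T_{\rm wtd}=\frac{\sum_i\gamma_iY_i}{\sqrt{\sum_i\gamma_i^2}},\qquad \phi_{\rm wtd}=\mathbb 1(T_{\rm wtd}>z_{1-\alpha}). \tag{2}
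$$

Replacing every $\gamma_i$ by $1$ gives the *naive* estimator $\hat\mu_{\rm naive}$ and test $\phi_{\rm naive}$. A third test, $\phi_{\rm wtd+}$, refits the weights by maximum likelihood using the EM algorithm (Section 3).

The principal theorem of DK, their Proposition 4, states that $\mathbb P(\phi_{\rm wtd}=\phi_{\rm wtd+})\to1$ under the null and under local alternatives. We address two questions about it: (1) Is there a direct, elementary proof? (2) Does the theorem hold for whichever fixed point the EM algorithm returns? Proposition 2 and its proof answer both affirmatively. We also recover DK's results on local power and Type-I error, their Propositions 1–3.

### 1.2. Related work

The model, the tests and the equivalence theorem are taken from DK, whose proof is the only earlier one we know. That proof derives consistency from a Glivenko–Cantelli argument and invokes an asymptotic linearity theorem for M-estimators. It then expands the standard error separately, and passes from the null to the alternatives through quadratic mean differentiability and Le Cam's first lemma (van der Vaart, 1998, Chapters 5–7). We use none of these results. Our final step is the classical expansion of the likelihood equation (Cramér, 1946). Such an expansion applies only to a root already known to be near the truth, and our contribution is a short way to place all roots there at once.

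The idea for this comes from work on Gaussian mixtures. Chen et al. (2020) applied the identity of Stein (1981) to the population score. They showed that a mixture fitted to a single Gaussian has only one population stationary point. Xu et al. (2024) used the same identity to write the radial component of the gradient as an expected square. Our equation (A.2) is a version of their calculation with random mixing weights and a mean shift. Passing from the population to the sample through a uniform deviation bound is also a familiar strategy for EM (Balakrishnan et al., 2017; Dwivedi et al., 2020). In one dimension, a standard use of the fundamental theorem of calculus supplies that bound. We prove the forms of these facts that we need.

## 2. Local power of the naive and weighted tests

We begin with the fixed-weight tests, whose limits can be read off from (1). Throughout, $\mu=\mu_n=h/\sqrt n$ for a fixed real $h$, so $h=0$ is the null. Our only assumption is

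$$
v\equiv\mathbb E[\gamma^2]>0. \tag{3}
$$

This is weaker than the conditions of DK, who require $\operatorname{Var}[\gamma]>0$, $-\mathbb E[\log(1-\gamma)]<\infty$ and a compact parameter set $[-K,K]$. Write $\mathbb E_1[\gamma]$ for the mean of $F_1$, and put $\psi=\mathbb E_1[\gamma]/\sqrt v$. Any statistic below is set to zero on samples where its formula is undefined. The proofs, collected in Appendix A, show that such samples have vanishing probability.

**Proposition 1** (DK, Propositions 1 and 2). *Under (3),*

$$
T_{\rm wtd}\xrightarrow{d}N(h\varphi\psi,1),\qquad \sqrt n\,\hat\mu_{\rm wtd}\xrightarrow{d}N\!\left(h\varphi\frac{\mathbb E_1[\gamma]}{\mathbb E[\gamma]},\ \frac{v}{\mathbb E[\gamma]^2}\right),\qquad \sqrt n\,\hat\mu_{\rm naive}\xrightarrow{d}N(h\varphi,1).
$$

*The powers of $\phi_{\rm wtd}$ and $\phi_{\rm naive}$ therefore tend to $1-\Phi(z_{1-\alpha}-h\varphi\psi)$ and $1-\Phi(z_{1-\alpha}-h\varphi)$, respectively. For $\varphi>0$, the Pitman efficiency of the first relative to the second is $\psi^2$.*

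## 3. Testing with refitted weights

We now define the third test and compare it with $\phi_{\rm wtd}$.

### 3.1. The working likelihood

DK fit the working model in which $Y_i$, given $\gamma_i$, has law $(1-\gamma_i)N(0,1)+\gamma_iN(\theta,1)$. Up to an additive constant, the average log likelihood and the posterior weights are

$$
\ell(\theta)=\frac1n\sum_{i=1}^n\log\left(1-\gamma_i+\gamma_ie^{\theta Y_i-\theta^2/2}\right),\qquad w_i(\theta)=\frac{\gamma_ie^{\theta Y_i-\theta^2/2}}{1-\gamma_i+\gamma_ie^{\theta Y_i-\theta^2/2}}\in[0,1]. \tag{4}
$$

Since $w_i'(\theta)=w_i(1-w_i)(Y_i-\theta)$, the score $S=\ell'$ and the observed information $J=-\ell''$ are

$$
S(\theta)=\frac1n\sum_{i=1}^n w_i(\theta)(Y_i-\theta),\qquad J(\theta)=\frac1n\sum_{i=1}^n\Big[w_i(\theta)-w_i(\theta)\{1-w_i(\theta)\}(Y_i-\theta)^2\Big]. \tag{5}
$$

The EM update is $\theta\leftarrow\sum_iw_i(\theta)Y_i/\sum_iw_i(\theta)$, so its fixed points are the zeros of $S$. We allow the estimator $\hat\mu_{\rm wtd+}$ to be any measurable choice of one of the following:

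- a maximizer of $\ell$ over $[-K,K]$, for a fixed $K>0$;
- a maximizer of $\ell$ over $\mathbb R$;
- a fixed point of the EM update.

The standard error used by DK is given by the formula of Louis (1982), and it equals $\{nJ(\hat\mu_{\rm wtd+})\}^{-1/2}$. Their test is thus

$$
T_{\rm wtd+}=\hat\mu_{\rm wtd+}\sqrt{nJ(\hat\mu_{\rm wtd+})},\qquad \phi_{\rm wtd+}=\mathbb 1(T_{\rm wtd+}>z_{1-\alpha}). \tag{6}
$$

### 3.2. Equivalence with the weighted test

Because $w_i(0)=\gamma_i$, the statistic $T_{\rm wtd}$ is a standardized version of $S(0)$, whereas $T_{\rm wtd+}$ is a Wald statistic. The two are close provided that $\hat\mu_{\rm wtd+}$ is a zero of $S$ near the origin and $J$ is nearly constant there. This leads to the main result.

**Proposition 2.** *Assume (1) and (3), with $\mu_n=h/\sqrt n$ for any fixed $h\in\mathbb R$.*

*(i) With probability tending to one, $\ell$ has exactly one stationary point in $\mathbb R$, and all three definitions of $\hat\mu_{\rm wtd+}$ give this point.*

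*(ii) $T_{\rm wtd+}-T_{\rm wtd}\xrightarrow{p}0$ and $\mathbb P(\phi_{\rm wtd}=\phi_{\rm wtd+})\to1$.*

Part (ii) contains Proposition 4 of DK, whether their maximum is taken over $[-K,K]$ or over $\mathbb R$. Together with Proposition 1, it shows that the power of $\phi_{\rm wtd+}$ tends to $1-\Phi(z_{1-\alpha}-h\varphi\psi)$. At $h=0$ this limit is $\alpha$, which gives their Proposition 3. Part (i) justifies, for large samples and weak signals, their assumption that EM returns the global maximizer. They supported that assumption by simulation.

## 4. Discussion

Both questions of Section 1.1 are resolved by an identity for the mean score, $\mathbb E S(\theta)=\mu\,\mathbb E[Zw(\theta)]-\theta\,\mathbb E[w(\theta)^2]$. The second term points toward the origin, and the first is at most $|\mu|$ in size. Since the identity holds under the alternative, no change of measure is needed. Since it controls the sign of the score, it applies to every stationary point.

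The identity depends on the Gaussian noise in (1), so count-valued outcomes would need a substitute. Our results concern weak signals, and they do not address DK's conjecture that $\phi_{\rm wtd+}$ is at least as powerful as $\phi_{\rm wtd}$ at all signal strengths.

## Appendix A. Proofs

All probabilities and expectations are taken under (1) with $\mu=\mu_n$, and $n$ is large enough that $|\mu_n|\le1$. We drop the index $i$ for a generic observation. Put $v_n=n^{-1}\sum_i\gamma_i^2$. By the law of large numbers $v_n\xrightarrow{p}v$, and in particular $\mathbb P(v_n>0)\to1$.

### A.1. Proof of Proposition 1

On the event $v_n>0$,

$$
T_{\rm wtd}=\frac{\sum_i\gamma_i\varepsilon_i}{\sqrt{\sum_i\gamma_i^2}}+h\,\frac{n^{-1}\sum_i\gamma_iZ_i}{\sqrt{v_n}}.
$$

Given all the pairs $(Z_i,\gamma_i)$, the first term is exactly $N(0,1)$. The second tends in probability to $h\,\mathbb E[\gamma Z]/\sqrt v=h\varphi\psi$. Slutsky's lemma gives the limit of $T_{\rm wtd}$, and then that of $\sqrt n\,\hat\mu_{\rm wtd}=T_{\rm wtd}\sqrt{v_n}/(n^{-1}\sum_i\gamma_i)$. The naive test is the case $\gamma\equiv1$. The limiting powers follow, and the Pitman efficiency is the squared ratio of the slopes $\varphi\psi$ and $\varphi$. ∎

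### A.2. Proof of Proposition 2

#### A.2.1. Main proof

Set $\delta_n=n^{-1/9}$. We need two lemmas, which are proved in the next subsection.

**Lemma 1.** *With probability tending to one, $\theta S(\theta)<0$ for every real $\theta$ with $|\theta|>\delta_n$.*

**Lemma 2.** $\sup_{|\theta|\le\delta_n}|J(\theta)-v|\xrightarrow{p}0$.

By these lemmas, with probability tending to one, $S$ is positive to the left of $[-\delta_n,\delta_n]$, strictly decreasing on it, and negative to its right. Then $S$ has exactly one zero $\hat\theta$, and $|\hat\theta|\le\delta_n$. This zero is the unique maximizer of $\ell$ over $\mathbb R$, and also over $[-K,K]$ once $\delta_n\le K$. This proves (i).

On the same event, the mean value theorem gives $S(0)=\hat\theta J(\xi)$ for some $|\xi|\le\delta_n$. Since $T_{\rm wtd}=\sqrt n\,S(0)/\sqrt{v_n}$,

$$
T_{\rm wtd+}=T_{\rm wtd}\cdot\frac{\sqrt{v_n\,J(\hat\theta)}}{J(\xi)}. \tag{A.1}
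$$

The fraction tends to one in probability by Lemma 2. The statistic $T_{\rm wtd}$ is bounded in probability by Proposition 1, so $T_{\rm wtd+}-T_{\rm wtd}\xrightarrow{p}0$. Finally, for every $\eta>0$,

$$
\mathbb P(\phi_{\rm wtd}\ne\phi_{\rm wtd+})\le\mathbb P(|T_{\rm wtd+}-T_{\rm wtd}|>\eta)+\mathbb P(|T_{\rm wtd}-z_{1-\alpha}|\le\eta).
$$

Let $n\to\infty$ and then $\eta\downarrow0$. The right side vanishes because $T_{\rm wtd}$ has a normal limit, which proves (ii). ∎

#### A.2.2. Proofs of the two lemmas

**Proof of Lemma 1.** Put $L=\sqrt{3\log n}$, and recall that $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$. Then

$$
\mathbb P\left(\max_i|Y_i|>L\right)\le2n\,\Phi(1-L)\to0.
$$

If $\max_i|Y_i|\le L<|\theta|$ and $v_n>0$, then $\theta S(\theta)<0$ directly from (5). It remains to treat $\delta_n<|\theta|\le L$.

*The mean of the score.* Write $w=w(\theta)$. From (4), $\partial w/\partial\varepsilon=\theta w(1-w)$. Both $w$ and this derivative are bounded, so integration by parts against the normal density, with $(Z,\gamma)$ held fixed, gives $\mathbb E[\varepsilon w]=\theta\,\mathbb E[w(1-w)]$. Hence

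$$
\mathbb E S(\theta)=\mathbb E[w(\mu_nZ+\varepsilon-\theta)]=\mu_n\mathbb E[Zw]-\theta\,\mathbb E[w^2]. \tag{A.2}
$$

On the event $\operatorname{sign}(\theta)\,\varepsilon\ge L/2+1$, we have $\theta Y\ge\theta^2/2$ and therefore $w\ge\gamma$. This event is independent of $\gamma$, so

$$
\mathbb E[w^2]\ge c_n\equiv v\,\Phi(-L/2-1)=n^{-3/8+o(1)}. \tag{A.3}
$$

*The fluctuation of the score.* Since $S(\theta)=S(0)-\int_0^\theta J(t)\,dt$, Fubini's theorem gives

$$
\sup_{|\theta|\le L}|S(\theta)-\mathbb ES(\theta)|\le D\equiv|S(0)-\mathbb ES(0)|+\int_{-L}^L|J(t)-\mathbb EJ(t)|\,dt.
$$

Here $S(0)$ and $J(t)$ are averages of $n$ i.i.d. terms, bounded in absolute value by $|Y_i|$ and $1+(Y_i-t)^2$, respectively. Their standard deviations are thus $O(L^2/\sqrt n)$, uniformly in $|t|\le L$. It follows that $\mathbb E D=O(L^3/\sqrt n)=n^{-1/2+o(1)}$.

Combining these bounds, for all $0<|\theta|\le L$,

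$$
\theta S(\theta)\le|\theta|\,\big(|\mu_n|+D-c_n|\theta|\big).
$$

The right side is negative for all $|\theta|>\delta_n$ unless $|\mu_n|+D>c_n\delta_n$. By Markov's inequality, this has probability at most $n^{-1/2+3/8+1/9+o(1)}\to0$. ∎

**Proof of Lemma 2.** Let $j_i(\theta,\mu)$ be the $i$th summand of $J(\theta)$ in (5), evaluated at $Y_i=\mu Z_i+\varepsilon_i$. It is continuous in $(\theta,\mu)$, and on $[-1,1]^2$ its absolute value is at most the integrable variable $1+(|\varepsilon_i|+2)^2$. By dominated convergence,

$$
\mathbb E\sup_{|\theta|\le\delta_n}\left|J(\theta)-\frac1n\sum_{i=1}^nj_i(0,0)\right|\le\mathbb E\sup_{|\theta|\le\delta_n}\big|j_1(\theta,\mu_n)-j_1(0,0)\big|\to0.
$$

The variables $j_i(0,0)=\gamma_i-\gamma_i(1-\gamma_i)\varepsilon_i^2$ are i.i.d., do not depend on $n$, and have mean $\mathbb E[\gamma^2]=v$. The law of large numbers completes the proof. ∎
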